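\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CYC}{\mathrm{CYC}}

\title{The Price of Cyclic Schedules in\\ Distributionally Robust Inventory Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much a distributor loses by committing to a cyclic delivery schedule with order-up-to levels instead of re-routing in every period. Demand follows an arbitrary periodic pattern. For each retailer and period we know a bounded support, the mean, and upper bounds on convex dispersion measures; dependence is unrestricted. Lead times are zero, shortages are backordered, and the routing cost is any subadditive function of the set of visited retailers. Let $\beta$ be the largest ratio of backorder to holding cost. Our main result is that, with a free choice of cycle length, the worst-case expected average cost of the best cyclic plan is at most $\sqrt{\beta}+6$ times that of the best nonrandomized adaptive policy. The factor is independent of the number of retailers, the network and the demand data, and inventory overshoot is costed exactly. No factor below $\sqrt{(1+\beta)/2}$ is possible, so the bound is asymptotically tight up to $\sqrt2$. Fixing the cycle length to the demand period $T$ adds at most one visit to all retailers per cycle. In contrast, the loss is unbounded when the distribution is known, even for $\beta=1$. For mean absolute deviation bounds and metric tours, we also give a randomized $O(\log\log T)$-approximation algorithm for the best plan of cycle length $T$.
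\end{abstract}

\section{Introduction}\label{s1}
In stochastic inventory routing, a warehouse decides which retailers to visit, along which routes, and how much to deliver, while demand is still uncertain. Such a system can be run in two ways. An adaptive policy observes the inventories and re-plans in every period, as a rolling-horizon method does. A cyclic plan fixes the visits once and repeats them, so that only the delivered quantities respond to demand. Drivers, retailers and upstream planners can organize their work around a cyclic plan, which explains its use in settings from supermarket supply \citep{gaur} to hydrogen distribution \citep{hasturk}.

\citet{jia} recently introduced the distributionally robust cyclic inventory routing problem (DR-CIRP). Demand is nonstationary within the cycle and is known only through its support, its mean and a bound on its mean absolute deviation (MAD). They argue for cyclic plans on grounds of stability, compare three cyclic service policies, and compute plans for up to fifteen retailers by branch-and-price. Their comparison leaves a prior question unanswered: what does the commitment itself cost? A cyclic plan cannot send a vehicle to a retailer that has just run out, and it visits retailers that are still full. These losses might grow with the number of retailers, the length of the cycle or the variability of demand.

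Three lines of research bear on this question. The first concerns stochastic inventory control. For one retailer, fixing the order periods and adapting the quantities is the static-dynamic strategy of \citet{bookbinder}, whose loss has been studied numerically \citep{dural}. Constant-factor guarantees are known for policies whose order times depend on the state, for one location \citep{levishi} and for a warehouse with separate retailer setup costs and i.i.d.\ demand \citep{hu}. The second line bounds the value of adaptivity. \citet{gnr} and \citet{zhao} do so for vehicle routing with stochastic demands, where there is one round of deliveries and no inventory. \citet{bgs} treat multistage problems, with bounds that depend on the geometry of the uncertainty sets. The third line approximates deterministic inventory routing. Building on \citet{nagarajan}, \citet{bosman} obtain the ratio $O(\log\log\min\{N,T\})$ for $N$ retailers and $T$ periods; see \citet{lpz} for a recent account. We know of no earlier bound on the loss of a fixed schedule in inventory routing with nonstationary uncertain demand.

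In this work, we determine the order of this loss under marginal moment ambiguity. We assume zero lead times, backordering and subadditive routing costs, and compare with all nonrandomized adaptive policies. The worst possible loss is then governed by one number, the largest ratio $\beta$ of backorder to holding cost. The proof runs about $\sqrt\beta$ copies of an adaptive policy side by side and assigns demands to them according to the ranks of their inventories. The plan visits a retailer whenever some copy does and orders up to the lowest inventory among the copies. Its worst-case cost is then charged to the copies.

Our contributions are the following.
\begin{itemize}
\item We prove that the best cyclic plan of unrestricted cycle length costs at most $\sqrt\beta+6$ times the adaptive optimum. Fixing the cycle length adds at most one visit to all retailers per cycle. Over a finite horizon, a fixed schedule achieves the factor $\sqrt\beta+4$ (Theorem~\ref{main}). Vehicle capacities add one to the cyclic factor if vehicles may reload and split deliveries (Corollary~\ref{cap}).
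\item We show that no factor below $\sqrt{(1+\beta)/2}$ holds, even for one retailer with stationary data (Theorem~\ref{lower}). Routing and seasonality therefore change the worst-case loss by at most a constant factor.
\item For mean--MAD ambiguity and metric tours, we give a randomized $O(\log\log T)$-approximation algorithm for the best plan of cycle length $T$, with overshoot costed exactly (Theorem~\ref{alg}).
\item We show that both ambiguity and flexible routes matter. For $\beta=1$, the loss is unbounded under a known distribution, and the consistent service policy can lose a factor $\sqrt N/2$ (Propositions~\ref{known} and~\ref{consistent}).
\end{itemize}

Section~\ref{s2} states the model. Section~\ref{s3} converts adaptive policies into cyclic plans, and Section~\ref{s4} presents the algorithm. Section~\ref{s5} gives the lower bounds, and Section~\ref{s6} concludes. All proofs are in Appendix~\ref{proofs}.

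\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. Intervals of periods contain integers only. For a sequence $\zeta$, we put $\zeta[a,t]=\sum_{\tau=a}^t\zeta_\tau$, which is zero if $a>t$. We drop the retailer index when only one retailer is involved, and read $\log\log T$ as at least one.

\section{Problem Description}\label{s2}
A warehouse $0$ with unlimited stock supplies retailers $i\in[N]$ in periods $t=1,2,\dots$. The law of the demand $\zeta_{it}$ belongs to
\[
\cM_{it}=\Bigl\{\nu \text{ a probability law on }[\underline\zeta_{it},\bar\zeta_{it}]\ \Big|\ \int x\,d\nu=\mu_{it},\ \int\varphi_{it}\,d\nu\le\sigma_{it}\Bigr\}.
\]
Here $0\le\underline\zeta_{it}\le\bar\zeta_{it}<\infty$, and $\varphi_{it}$ is a finite vector of convex functions on $\mathbb R$. We assume $\varphi_{it}(\mu_{it})<\sigma_{it}$ componentwise, and that either $\underline\zeta_{it}<\mu_{it}<\bar\zeta_{it}$ or demand is certain, $\underline\zeta_{it}=\mu_{it}=\bar\zeta_{it}$. All data repeat with period $T$.

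The ambiguity set $\cP$ contains every joint law of the demands with these marginals. This is the marginalized moment ambiguity set of \citet{ghosal}. The choice $\varphi_{it}(x)=|x-\mu_{it}|$ gives the \emph{mean--MAD set} of \citet{jia}, and $\varphi_{it}(x)=(x-\mu_{it})^2$ bounds the variance.

\subsection{Spatial Routing}
Visiting a set $S\subseteq[N]$ in one period costs $r(S)\ge0$. We assume that $r(\emptyset)=0$ and that $r$ is \emph{subadditive}:
\begin{equation}\label{subadd}
r(S\cup S')\le r(S)+r(S')\qquad\forall S,S'\subseteq[N].
\end{equation}
In the \emph{metric} case, $r(S)$ is the length of a shortest tour through $S\cup\{0\}$ under symmetric distances $c_{ij}$ that obey the triangle inequality. Condition \eqref{subadd} also covers dispatch fees and tour-length limits when the number of tours is free.

\subsection{Temporal Replenishment}
In period $t$, a set $S_t$ is visited and each $i\in S_t$ receives a real quantity $q_{it}\ge0$; the others receive $q_{it}=0$. Demand then occurs. Inventories start at $I_{i0}=0$ and satisfy $I_{it}=I_{i,t-1}+q_{it}-\zeta_{it}$. Retailer $i$ has unit holding cost $h_i>0$ and unit backorder cost $b_i>0$.

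\begin{definition}[Adaptive policy]
A policy $\pi$ chooses $(S_t,q_t)$ as a Borel function of the demands of all retailers before period $t$.
\end{definition}

\begin{definition}[Static and cyclic plans]
A \emph{static plan} $(S,s)$ fixes the sets $S_t$ and levels $s_{it}\in\mathbb R$ for $i\in S_t$, and delivers $q_{it}=(s_{it}-I_{i,t-1})^+$. We put $s_{it}=-\infty$ for $i\notin S_t$. The plan is \emph{cyclic} if it repeats with a cycle length that is a multiple of $T$ and visits every retailer in every cycle.
\end{definition}

Under a static plan,
\begin{equation}\label{inv}
I_{it}=\max\{I_{i,t-1},s_{it}\}-\zeta_{it}=\max\Bigl\{-\zeta_i[1,t],\ \max_{a\le t}\bigl(s_{ia}-\zeta_i[a,t]\bigr)\Bigr\}.
\end{equation}
Stock above the order-up-to level, called \emph{overshoot}, stays at the retailer and is paid for. By \eqref{inv}, raising a negative level to zero leaves $I^+_{it}$ unchanged and does not increase $I_{it}^-$. The levels at visits can thus be taken nonnegative.

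\subsection{Integration of Routing and Inventory Costs}
The cost of $\pi$ over $n$ periods, its worst-case expectation and its long-run average are
\begin{gather*}
C_n(\pi,\zeta)=\sum_{t\in[n]}\Bigl(r(S_t)+\sum_{i\in[N]}\bigl(h_iI_{it}^++b_iI_{it}^-\bigr)\Bigr),\\
V_n(\pi)=\sup_{\PP\in\cP}\E_\PP\,C_n(\pi,\zeta),\qquad J(\pi)=\limsup_{n\to\infty}\frac{V_n(\pi)}{n}.
\end{gather*}
Thus the policy is chosen first and the distribution second, as in the multistage-static formulation of \citet{xin}. Let $\OPT$, $\CYC$ and $\CYC_T$ be the infima of $J$ over all policies, over cyclic plans, and over cyclic plans of length $T$. We call $\CYC/\OPT$ the \emph{price of cyclic schedules}. Throughout,
\begin{equation}\label{m}
\beta=\max_{i\in[N]}b_i/h_i,\qquad m=\text{the least positive integer with } m(m-1)\ge\beta .
\end{equation}
Since $(m-1)(m-2)<\beta$, we have $2\le m<\sqrt\beta+2$.

\subsection{Special Cases}
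Our cyclic plans correspond to the \emph{flexible policy} of \citet{jia}. Their fixed partition of retailers among vehicles can be imposed on plans and policies alike, by taking $r(S)$ to be the sum of the tour lengths within the clusters. Under their \emph{consistent policy}, each cluster is in each period either visited in full by its own tour or not at all. Their \emph{fixed-interval policy} is a further restriction of this.

\begin{remark}[Differences from the DR-CIRP]
\citet{jia} describe demands as independent, but their ambiguity set constrains only the marginals, and their worst-case distributions are in general dependent. We follow the ambiguity set. They limit overshoot by a chance constraint and omit it from the cost, whereas we use \eqref{inv}. We allow real order-up-to levels. Finally, we do not impose their capacity chance constraint or a fleet limit; Corollary~\ref{cap} treats capacity by reloading.\hfill$\blacksquare$
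\end{remark}

\section{From Adaptive Policies to Cyclic Plans}\label{s3}
Fix a horizon $n$ and a static plan $(S,s)$. Let $a$ be the last visit to $i$ at or before $t$, and put
\[
B_{it}=\sup_{\PP\in\cP}\E_\PP\bigl(\zeta_i[a,t]-s_{ia}\bigr)^+ .
\]
Before the first visit we use $a=1$ and the level $0$. With $I_{it}$ as in \eqref{inv}, define
\[
A(S,s)=\sum_{t\in[n]}\Bigl(r(S_t)+\sum_{i\in[N]}b_iB_{it}\Bigr),\qquad H(s,\zeta)=\sum_{t\in[n]}\sum_{i\in[N]}h_iI_{it}^+ .
\]
Since $I_{it}\ge s_{ia}-\zeta_i[a,t]$,
\begin{equation}\label{split}
V_n(S,s)\le A(S,s)+\sup_{\PP\in\cP}\E_\PP H(s,\zeta).
\end{equation}
The backorder and holding terms need different arguments.

\subsection{Worst-Case Expected Backorders}
Let $d_{it}$ be the largest number such that the law with mass $1/m$ at $d_{it}$ and mass $1-1/m$ at
\[
e_{it}=\frac{m\mu_{it}-d_{it}}{m-1}
\]
belongs to $\cM_{it}$. The feasible values form a compact set containing $\mu_{it}$, so the largest one exists and $e_{it}\le\mu_{it}\le d_{it}$. These two demand paths control the backorders under every distribution.

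\begin{proposition}\label{back}
For every retailer, all periods $a\le t$, every $s\in\mathbb R$ and every $\PP\in\cP$,
\[
\E_\PP\bigl(\zeta[a,t]-s\bigr)^+\le\bigl(d[a,t]-s\bigr)^++\frac1m\bigl(s-e[a,t]\bigr)^+ .
\]
\end{proposition}

The first term is the backlog on the high path $d$. The second is a fraction of the stock on the low path $e$. Because $b_i/m\le(m-1)h_i$, its backorder cost is covered by the holding costs of $m-1$ low paths. This is where the square root comes from.

\subsection{Worst-Case Expected Holding Cost}
Overshoot links the replenishment intervals, since stock from one visit may survive many later ones. The worst distribution for the holding cost depends on the whole plan, while the plan that we extract from a policy depends on the demands fed to it. We break this circle by putting prices on demands. The next statement is standard moment duality \citep{isii}. Let $\Xi$ be the product of the supports over $i\in[N]$ and $t\in[n]$.

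\begin{proposition}\label{dual}
Let $G:\Xi\to\mathbb R$ satisfy $\E_\PP G\le v<\infty$ for every finitely supported law $\PP$ on $\Xi$ with marginals in the sets $\cM_{it}$. Then there are continuous functions $\psi_{it}$, with $\int\psi_{it}\,d\nu\le0$ for all $\nu\in\cM_{it}$, such that
\[
G(\xi)\le v+\sum_{i,t}\psi_{it}(\xi_{it})\qquad\forall\xi\in\Xi .
\]
\end{proposition}

Given prices, a single demand path certifies the holding cost of all paths. It can be chosen without knowing the future levels.

\begin{proposition}\label{online}
Consider one retailer, and let $\psi_1,\dots,\psi_n$ be continuous functions on its supports, each with minimum zero. There is a rule that chooses $\xi^*_t\in[\underline\zeta_t,\bar\zeta_t]$ from $s_1,\dots,s_t$ such that, for all levels $s\in(\mathbb R\cup\{-\infty\})^n$ and all $\zeta\in\Xi$,
\[
\sum_{t\in[n]}\psi_t(\xi_t^*)\le H(s,\xi^*)\qquad\text{and}\qquad H(s,\zeta)-\sum_{t\in[n]}\psi_t(\zeta_t)\le H(s,\xi^*).
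\]
\end{proposition}

The rule maximizes holding cost minus price as if no further delivery would come. It uses the fact that later deliveries cannot reduce the holding cost of stock already in place, which also underlies the cost accounting of \citet{lprs}.

\subsection{Coupled Copies of a Policy}\label{copies}
Fix a policy $\pi$, a set $F\subseteq[n]$ of forced visit periods, a weight $\lambda\in\{1,2\}$ and a path $\xi\in\Xi$. We run $k=m+2\lambda$ copies of $\pi$, each with its own demand history. Period $t$ consists of four steps.
\begin{itemize}
\item[(i)] Each copy makes the visits and deliveries that $\pi$ prescribes for its history.
\item[(ii)] The set $S_t$ is the union of the sets visited by the copies, or $[N]$ if $t\in F$.
\item[(iii)] For each $i\in S_t$, and for every $i$ if $t=1$, the copies are ranked by their inventory at $i$ after delivery, with ties broken by index. The top $2\lambda$ become \emph{followers}, the bottom one becomes the \emph{high-demand copy}, and the other $m-1$ become \emph{low-demand copies}. For $i\in S_t$, the level $s_{it}$ is the inventory of the bottom copy. At the remaining retailers, roles stay as they were.
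\item[(iv)] At each retailer $i$, followers receive demand $\xi_{it}$, the high-demand copy receives $d_{it}$, and low-demand copies receive $e_{it}$.
\end{itemize}
A copy may play different roles at different retailers. The outcome is a static plan whose decisions in period $t$ depend only on $\xi$ before period $t$. Choosing $\xi$ by Proposition~\ref{online} gives the following result.

\begin{proposition}\label{extract}
For every $\pi$, $n$, $F$ and $\lambda$ as above, there is a static plan with $S_t=[N]$ for $t\in F$ and
\[
A(S,s)+\lambda\sup_{\PP\in\cP}\E_\PP H(s,\zeta)\le(m+2\lambda)V_n(\pi)+|F|\,r([N]).
\]
\end{proposition}

\begin{remark}[Relation to Sampling Arguments]
Serving the union of several scenarios under a subadditive cost is familiar from boosted sampling \citep{gprs}. There the scenarios are drawn independently. Here they are coupled through the inventory ranks, so that every replenishment interval of every retailer is tested by both a high and a low path.\hfill$\blacksquare$
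\end{remark}

\subsection{Performance Guarantee}
The weight $\lambda=1$ gives a finite-horizon bound. The weight $\lambda=2$ also pays for stock that is carried from one cycle into the next.

\begin{theorem}\label{main}
Consider any instance of Section~\ref{s2}, and let $m<\sqrt\beta+2$ be given by \eqref{m}.
\begin{itemize}
\item[(i)] For every policy $\pi$ and horizon $n$, some static plan satisfies $V_n(S,s)\le(m+2)V_n(\pi)$.
\item[(ii)] $\CYC_T\le(m+4)\OPT+r([N])/T$.
\item[(iii)] $\CYC\le(m+4)\OPT$.
\end{itemize}
\end{theorem}

Part (i) does not use periodicity. If a policy $\pi$ visits every retailer in every cycle, then $r([N])/T\le J(\pi)$ by \eqref{subadd}, and part (ii) gives $\CYC_T\le(m+5)J(\pi)$. For the ratios $\beta=4$ and $\beta=12$ in the experiments of \citet{jia}, the factor in part (iii) is $7$ and $8$.

We next add vehicle capacities to the metric case. In each period a policy may use any number of trips, each carrying at most $Q$ units, and may split deliveries. It pays the total distance. A cyclic plan follows its fixed tour and inserts round trips to the warehouse to reload. We mark the costs in this model by a superscript $Q$. The tour-partitioning bounds of \citet{haimovich} then yield the following.

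\begin{corollary}\label{cap}
In the capacitated metric model, $\CYC^Q_T\le(m+5)\OPT^Q+r([N])/T$ and $\CYC^Q\le(m+5)\OPT^Q$.
\end{corollary}

\section{Approximation Algorithm}\label{s4}
The construction above needs a good adaptive policy as input. We now compute a cyclic plan directly. In this section the ambiguity set is the mean--MAD set, routing is metric, and the data are rational. Plans have length $T$, and plans and data are extended periodically to $t\in\mathbb Z$.

\subsection{Deterministic Reformulation}
For an uncertain demand, let $\sigma'=\min\{\sigma,\,2(\mu-\underline\zeta)(\bar\zeta-\mu)/(\bar\zeta-\underline\zeta)\}$. Consider the law with mass $\sigma'/(2(\mu-\underline\zeta))$ at $\underline\zeta$, mass $\sigma'/(2(\bar\zeta-\mu))$ at $\bar\zeta$, and the rest at $\mu$. For a certain demand, take the point mass. Let $X_{it}(U)$ be the quantile function of this law, with $U$ uniform on $(0,1)$. Each retailer has at most $2T+1$ distinct paths $X_i(U)$.

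For a cyclic plan, let $a_i(t)$ be the last visit to $i$ at or before $t$, and put
\[
Y_{it}(U)=\max_{a\le t}\bigl(s_{ia}-X_i[a,t](U)\bigr).
\]
Only $a>t-T$ matters, because an earlier visit is dominated by its repetition. The \emph{surrogate cost} of the plan is
\[
\widehat C=\sum_{t\in[T]}r(S_t)+\sum_{i\in[N]}\sum_{t\in[T]}\E\Bigl[h_iY_{it}(U)^++b_i\bigl(X_i[a_i(t),t](U)-s_{i,a_i(t)}\bigr)^+\Bigr].
\]

\begin{proposition}\label{surrogate}
Every cyclic plan of length $T$ satisfies $J\le\widehat C/T$. Moreover, $\inf\widehat C\le2T\,\CYC_T$.
\end{proposition}

The first assertion applies the known form of worst-case distributions for convex supermodular costs \citep[see][]{long}.

\subsection{Linear Relaxation}
Let $L$ range over intervals of at most $T$ periods, and let $a_L$ be the first period of $L$. The variable $f_{iL}$ indicates that $L$ is a replenishment interval of retailer $i$, and $w_{iL}$ stands for $f_{iL}$ times its level. We write $v_{it}=\sum_{L:a_L=t}f_{iL}$ for the fractional visit. The variables $x_{ijt}$ describe the tours. All variables are invariant under a shift by $T$ periods.
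\begin{align}
\text{(LP)}\quad\min\ &\sum_{t\in[T]}\sum_{i,j}c_{ij}x_{ijt}+\sum_{i\in[N]}\sum_{t\in[T]}\E\Bigl[h_iZ_{it}(U)+b_i\sum_{L\ni t}\bigl(f_{iL}X_i[a_L,t](U)-w_{iL}\bigr)^+\Bigr]\nonumber\\
\text{s.t.}\ &\sum_{L\ni t}f_{iL}=1\qquad\forall i,t,\label{cover}\\
&Z_{it}(U)\ge\sum_{L\ni\tau}\bigl(w_{iL}-f_{iL}X_i[a_L,t](U)\bigr)^+\qquad\forall i,t,U,\ t-T<\tau\le t,\label{over}\\
&\sum_jx_{ijt}=\sum_jx_{jit}\qquad\forall i,t,\nonumber\\
&\sum_{j\notin S,\ j'\in S}x_{jj't}\ge v_{it}\qquad\forall t,\ i\in S\subseteq[N],\nonumber\\
&f,w,x\ge0.\nonumber
\end{align}
There is one variable $Z_{it}(U)$ for each distinct path of retailer $i$, and Constraints \eqref{over} account for overshoot. The positive parts can be linearized and the cut constraints separated by maximum flows. Hence (LP) is solvable in polynomial time.

\subsection{Rounding}\label{round}
We round an optimal solution in two stages. The first follows the reduction to covering of \citet{nagarajan}.

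\paragraph{Visits.} Call an interval $W\subseteq[T]$ a \emph{window} of retailer $i$ if $\sum_{t\in W}v_{it}\ge1/2$. Decompose each $x_t$ into trees \citep{post}. Apply the algorithm of \citet{bosman} to obtain tours that visit every retailer in each of its windows. In period $1$, visit all retailers along a doubled minimum spanning tree.

\paragraph{Levels.} Let $1\le a<a'\le T+1$ be consecutive visits to retailer $i$. For each $L\supseteq[a,a'-1]$ with $f_{iL}>0$, put
\[
z_L=w_{iL}/f_{iL}-X_i[a_L,a-1](1/2).
\]
Set $s_{ia}$ to a median of the numbers $z_L$ under the weights $f_{iL}$.

\begin{theorem}\label{alg}
For mean--MAD ambiguity and metric routing, this randomized algorithm runs in expected polynomial time. It returns a cyclic plan of length $T$, with tours, whose cost $J$ has expectation $O(\log\log T)\,\CYC_T$. The implied constant is absolute.
\end{theorem}

With Theorem~\ref{main}, the plan is in expectation within a factor $O(\sqrt{1+\beta}\,\log\log T)$ of every adaptive policy that visits each retailer at least once per cycle.

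\section{Worst-Case Instances}\label{s5}
A \emph{fixed-schedule policy} chooses its visits in advance and may adapt its quantities in any way. Every cyclic plan is such a policy.

\subsection{Unit Cost Parameters}
The dependence on $\beta$ in Theorem~\ref{main} cannot be removed by any better rule for the quantities.

\begin{theorem}\label{lower}
For all $\beta>0$ and $\varepsilon>0$, there is a mean--MAD instance with $N=T=1$ and $b/h=\beta$ in which every fixed-schedule policy $\pi$ satisfies
\[
J(\pi)\ge\Bigl(\sqrt{(1+\beta)/2}-\varepsilon\Bigr)\OPT .
\]
Hence the supremum of the price of cyclic schedules over instances with ratio $\beta$ lies between $\sqrt{(1+\beta)/2}$ and $\sqrt\beta+6$.
\end{theorem}

\subsection{Known Distributions}
Under ambiguity, an adaptive policy must also guard against frequent moderate demands, and these force it to visit often. Under a known distribution it can wait for rare large demands. The next elementary example records this familiar weakness of periodic review.

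\begin{proposition}\label{known}
If $\cP$ is replaced by a single i.i.d.\ law, the ratio of the best fixed-schedule cost to $\OPT$ is unbounded, even for $N=T=1$ and $h=b$.
\end{proposition}

\subsection{Service Policies}
Of the three service policies of \citet{jia}, only the flexible one admits a guarantee that is independent of the network.

\begin{proposition}\label{consistent}
For every square $N$, there is an instance with a tree metric, certain demand and $h_i=b_i$ for all $i$, in which every consistent plan costs at least $(\sqrt N/2)\,\CYC_T$.
\end{proposition}

\section{Conclusion}\label{s6}
We have shown that, under marginal moment ambiguity and subadditive routing costs, the worst-case price of cyclic schedules is $\Theta(\sqrt{1+\beta})$. It does not grow with the network, the demand period or the variability of demand. Re-routing can therefore save a large factor only when backorders are far more expensive than holding stock. For the mean--MAD set and metric tours, a provably good cyclic plan can be found by rounding one linear program.

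Several questions remain open. Our upper and lower bounds differ by a factor $\sqrt2$ for large $\beta$, and by more for small $\beta$. The proof uses dependent demands that respond to the policy's decisions. It therefore does not cover ambiguity sets that impose independence, or policies whose random choices are hidden from the demand process. Positive lead times and hard fleet limits would also need new arguments.

\appendix
\section{Proofs}\label{proofs}

\subsection{Proof of Proposition \ref{back}.}
Write $W=\zeta[a,t]$, $\bar w=d[a,t]$ and $\underline w=e[a,t]$. Enlarge the probability space by an independent uniform variable. There are then a number $w$ and an event $\mathcal E$ of probability $1/m$ such that $W\ge w$ on $\mathcal E$ and $W\le w$ off $\mathcal E$.

By Jensen's inequality, the conditional expectation of $\zeta_\tau$ given the partition $\{\mathcal E,\mathcal E^c\}$ has a law in $\cM_\tau$. Maximality of $d_\tau$ gives $\E[\zeta_\tau\mid\mathcal E]\le d_\tau$, and hence $\E[\zeta_\tau\mid\mathcal E^c]\ge e_\tau$. Summing over $\tau$,
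\[
\underline w\le\E[W\mid\mathcal E^c]\le w\le\E[W\mid\mathcal E]\le\bar w .
\]
It follows that
\[
\E(W-s)^+\le\E(W-w)^++(w-s)^+\le\frac{\bar w-w}{m}+(w-s)^+ .
\]
The right-hand side is convex in $w$, so it suffices to check the two endpoints. At $w=\bar w$ it equals $(\bar w-s)^+$. At $w=\underline w$ it is at most $\bar w-s$ if $s\le\underline w$, and it equals $(\bar w-s)/m+(s-\underline w)/m$ otherwise. Each value is at most $(\bar w-s)^++(s-\underline w)^+/m$.\hfill\qedsymbol

\subsection{Proof of Proposition \ref{dual}.}
Set $\psi_{it}=0$ for certain demands and ignore these coordinates. Let $\Lambda(z,z')$ be the supremum of $\E G$ over finitely supported laws on $\Xi$ with
\[
\E\,\xi_{it}=\mu_{it}+z_{it},\qquad\E\,\varphi_{it}(\xi_{it})\le\sigma_{it}+z'_{it}\qquad\forall i,t.
\]
The function $\Lambda$ is concave and nondecreasing in $z'$. For $(z,z')$ near zero, the point mass at $\mu+z$ is feasible, so $\Lambda>-\infty$ there. Since $\Lambda(0,0)\le v$, concavity implies that $\Lambda$ is nowhere $+\infty$. It therefore has a supergradient $(\alpha,\gamma)$ at zero, and $\gamma\ge0$ by monotonicity. Put
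\[
\psi_{it}(x)=\alpha_{it}(x-\mu_{it})+\gamma_{it}^\top\bigl(\varphi_{it}(x)-\sigma_{it}\bigr).
\]
Its integral is nonpositive for every law in $\cM_{it}$. The point mass at $\xi$ is feasible for $(z,z')=(\xi-\mu,\varphi(\xi)-\sigma)$. Hence $G(\xi)\le\Lambda(z,z')\le v+\sum_{i,t}\psi_{it}(\xi_{it})$.\hfill\qedsymbol

\subsection{Proof of Proposition \ref{online}.}
Let $\Phi_{n+1}=0$. For $t=n,\dots,1$, define
\[
g_t(x)=hx^++\Phi_{t+1}(x),\qquad\Phi_t(y)=\max_{x\in[\underline\zeta_t,\bar\zeta_t]}\bigl\{g_t(y-x)-\psi_t(x)\bigr\}.
\]
By induction, each $\Phi_t$ is continuous and nondecreasing. It is nonnegative because $\min\psi_t=0$.

The rule starts from $I_0^*=0$. In period $t$, it sets $y_t^*=\max\{I^*_{t-1},s_t\}$, takes $\xi_t^*$ to be the smallest maximizer in $\Phi_t(y^*_t)$, and sets $I_t^*=y^*_t-\xi_t^*$. Thus
\begin{equation}\label{greedy}
g_t(I_t^*)=\Phi_t(y_t^*)+\psi_t(\xi_t^*).
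\end{equation}

\emph{First inequality.} By \eqref{greedy} and $y^*_t\ge I^*_{t-1}$,
\[
h(I_t^*)^+-\psi_t(\xi_t^*)\ge\Phi_t(I^*_{t-1})-\Phi_{t+1}(I^*_t).
\]
The right-hand sides sum to $\Phi_1(0)\ge0$.

\emph{Second inequality.} Let $y_t=\max\{I_{t-1},s_t\}$ and $I_t=y_t-\zeta_t$ be the inventories under $\zeta$. Put
\[
\Delta_t=\bigl(\Phi_{t+1}(I_t)-\Phi_{t+1}(I_t^*)\bigr)^+,
\]
so that $\Delta_0=\Delta_n=0$. If $y_t>y_t^*$, then $y_t=I_{t-1}$, while $y_t^*\ge I^*_{t-1}$. Monotonicity of $\Phi_t$ therefore gives $\Phi_t(y_t)-\Phi_t(y_t^*)\le\Delta_{t-1}$ in all cases. We claim that
\begin{equation}\label{potential}
hI_t^+-\psi_t(\zeta_t)+\Delta_t-h(I_t^*)^+\le\Delta_{t-1}.
\end{equation}
If $I_t\le I_t^*$, then $\Delta_t=0$ and the left-hand side is nonpositive. Otherwise it equals $g_t(I_t)-\psi_t(\zeta_t)-g_t(I^*_t)$. By the definition of $\Phi_t$, by \eqref{greedy} and by $\psi_t\ge0$, this is at most $\Phi_t(y_t)-\Phi_t(y^*_t)$. This proves \eqref{potential}, and summing it over $t$ gives the result.\hfill\qedsymbol

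\subsection{Proof of Proposition \ref{extract}.}
We may assume $V_n(\pi)<\infty$. For $\xi\in\Xi$, run the construction of Section~\ref{copies}. Let $\zeta^\kappa(\xi)$ be the demand path of copy $\kappa$, let $(S(\xi),s(\xi))$ be the plan, and put
\[
G(\xi)=\sum_{\kappa\in[k]}C_n\bigl(\pi,\zeta^\kappa(\xi)\bigr).
\]

\emph{Step 1: a random copy faces an admissible distribution.} Let $\xi$ have a finitely supported law with marginals in the sets $\cM_{it}$, and let $\kappa$ be uniform on $[k]$ and independent of $\xi$. At every $(i,t)$, exactly $2\lambda$ copies receive $\xi_{it}$, one receives $d_{it}$, and $m-1$ receive $e_{it}$. So the law of $\zeta_{it}^\kappa(\xi)$ is a mixture of the law of $\xi_{it}$ and the two-point law that defines $d_{it}$. It lies in the convex set $\cM_{it}$. Extending the path by the means after period $n$ gives a law in $\cP$, and hence $\E G\le kV_n(\pi)$.

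Proposition~\ref{dual} now yields $\Psi(\xi)=\sum_{i,t}\psi_{it}(\xi_{it})$ such that
\begin{equation}\label{price}
G(\xi)\le kV_n(\pi)+\Psi(\xi)\quad\forall\xi\in\Xi,\qquad\E_\PP\Psi\le0\quad\forall\PP\in\cP .
\end{equation}

\emph{Step 2: the copies pay for the plan.} We show that every $\xi\in\Xi$ satisfies
\begin{equation}\label{pay}
A\bigl(S(\xi),s(\xi)\bigr)+2\lambda H\bigl(s(\xi),\xi\bigr)\le G(\xi)+|F|\,r([N]).
\end{equation}
For $t\notin F$, the routing costs of the copies cover $r(S_t)$ by \eqref{subadd}. For $t\in F$, the last term covers it.

Fix $(i,t)$. Let $a\le t$ be the last period in which roles were assigned at $i$, and let $s$ be the lowest inventory after delivery in that period. These are the period and level in the definition of $B_{it}$. No copy delivers to $i$ in periods $a+1,\dots,t$. The high-demand copy therefore ends period $t$ with inventory $s-d_i[a,t]$, and each low-demand copy ends it with at least $s-e_i[a,t]$. Proposition~\ref{back} and \eqref{m} give
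\[
b_iB_{it}\le b_i\bigl(d_i[a,t]-s\bigr)^++(m-1)h_i\bigl(s-e_i[a,t]\bigr)^+ .
\]
This is at most the inventory cost of these $m$ copies at $(i,t)$.

Let $I_{it}$ be the inventory \eqref{inv} of the plan under $\xi$. We claim that every follower at $(i,t)$ ends period $t$ with inventory at least $I_{it}$. As followers receive demand $\xi_{it}$, it suffices that they hold at least $\max\{I_{i,t-1},s_{it}\}$ after delivery. For $t=1$, all copies do. For $t>1$ and $i\notin S_t$, roles are unchanged and the claim follows by induction. For $t>1$ and $i\in S_t$, the $2\lambda$ previous followers hold at least $I_{i,t-1}$, because deliveries are nonnegative. The top $2\lambda$ copies then do so too, and every copy holds at least $s_{it}$. This proves the claim, so the followers pay at least $2\lambda h_iI_{it}^+$ at $(i,t)$.

The three charges use disjoint cost terms of $G(\xi)$, which proves \eqref{pay}.

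\emph{Step 3: choosing the path.} For each retailer, take the rule of Proposition~\ref{online} with prices $(\psi_{it}-\min\psi_{it})/\lambda$, where the minimum is over the support. The levels of period $t$ depend only on $\xi$ before $t$, and the rules choose the demands of period $t$ from the levels up to $t$. Alternating the two defines a path $\xi^*$ and a fixed plan $(S^*,s^*)=(S(\xi^*),s(\xi^*))$.

Let $\Psi_0=\sum_{i,t}\min\psi_{it}$ and $H^*=H(s^*,\xi^*)$. Summing Proposition~\ref{online} over retailers gives, for every $\zeta\in\Xi$,
\[
\Psi(\xi^*)-\Psi_0\le\lambda H^*,\qquad\lambda H(s^*,\zeta)-\Psi(\zeta)+\Psi_0\le\lambda H^*.
\]
We add these inequalities and apply \eqref{pay} and \eqref{price} at $\xi^*$:
\begin{align*}
A(S^*,s^*)+\lambda H(s^*,\zeta)&\le A(S^*,s^*)+2\lambda H^*-\Psi(\xi^*)+\Psi(\zeta)\\
&\le kV_n(\pi)+|F|\,r([N])+\Psi(\zeta).
\end{align*}
Taking expectations under any $\PP\in\cP$ completes the proof.\hfill\qedsymbol

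\subsection{Proof of Theorem \ref{main}.}
\emph{Proof of (i).} Apply Proposition~\ref{extract} with $\lambda=1$ and $F=\emptyset$, and use \eqref{split}.

\emph{Proof of (ii).} Fix a policy $\pi$. Divide $n=MT$ periods into $M\ge2$ blocks of length $T$, and let $F$ consist of their first periods. Let $(S,s)$ be the plan of Proposition~\ref{extract} for $\lambda=2$. For $p\in[M-1]$, let $A_p$ be the part of $A(S,s)$ that belongs to block $p$, and put
\[
H_p=\sup_{\PP\in\cP}\E_\PP\sum_{i\in[N]}\ \sum_{t\text{ in blocks }p,\,p+1}h_i\Bigl(\max_{a\le t,\ a\text{ in block }p}\bigl(s_{ia}-\zeta_i[a,t]\bigr)\Bigr)^+ .
\]

Let $\pi_p$ be the cyclic plan that repeats block $p$. It visits everyone at the start of each cycle, and the data are periodic. Its expected routing and backorder cost is therefore at most $A_p$ per cycle. In \eqref{inv} for $\pi_p$, a visit before the previous cycle is dominated by its repetition in the previous cycle. Hence $I_{it}^+$ is at most the sum of two positive parts: that of the maximum over visits in the current cycle, and that of the maximum over visits in the previous cycle. Grouping these terms by the cycle of the visit bounds the expected holding cost by $H_p$ per cycle. Thus
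\[
T\,\CYC_T\le T\,J(\pi_p)\le A_p+H_p .
\]

The expression inside $H_p$ depends only on demands in blocks $p$ and $p+1$. By \eqref{inv}, it is at most the holding cost of $(S,s)$ in these blocks. For odd $p$, these pairs of blocks are disjoint, and admissible laws on them can be combined independently into a law in $\cP$. Hence $\sum_{p\text{ odd}}H_p\le\sup_{\PP\in\cP}\E_\PP H(s,\zeta)$, and likewise for even $p$. Summing over $p$,
\[
(M-1)T\,\CYC_T\le A(S,s)+2\sup_{\PP\in\cP}\E_\PP H(s,\zeta)\le(m+4)V_{MT}(\pi)+M\,r([N]).
\]
Divide by $(M-1)T$, let $M\to\infty$, and take the infimum over $\pi$.

\emph{Proof of (iii).} The data also have period $\ell T$ for every positive integer $\ell$. Apply (ii) with this period and let $\ell\to\infty$.\hfill\qedsymbol

\subsection{Proof of Corollary \ref{cap}.}
Let $\rho(q)=(2/Q)\sum_ic_{0i}q_i$. Trips that visit $S$ and deliver $q$ have total length at least $r(S)$, by shortcutting. They also have total length at least $\rho(q)$, since each trip carries at most $Q$ units and is at least twice as long as the distance to any retailer on it.

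Conversely, follow the tour of $S$ with an initial load uniform on $(0,Q]$, and reload whenever the vehicle is empty. The expected number of reloads at retailer $i$ is $q_i/Q$. Some initial load therefore gives length at most $r(S)+\rho(q)$.

Let $\bar\rho=\frac1T\sum_{t\in[T]}\rho(\mu_t)$. Under any policy, retailer $i$ receives $\zeta_i[1,n]+I_{in}$ units in the first $n$ periods. For a cyclic plan, $I_{in}$ is bounded above, so $J^Q\le J+\bar\rho$.

Now let $J^Q(\pi)<\infty$. The first lower bound gives $J(\pi)\le J^Q(\pi)$. On the admissible path $\zeta=\mu$, the average backorder cost is bounded, so $\sum_iI_{in}^-$ is bounded along some sequence $n\to\infty$. The second lower bound along this sequence gives $\bar\rho\le J^Q(\pi)$. Both claims now follow from Theorem~\ref{main}.\hfill\qedsymbol

\subsection{Proof of Proposition \ref{surrogate}.}
We use four known facts.
\begin{itemize}
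\item The law of $X_{it}(U)$ belongs to $\cM_{it}$ and dominates every member in convex order \citep{bental}.
\item A law is mapped to any law that dominates it in convex order by a mean-preserving kernel \citep{strassen}.
\item Among couplings of given bounded marginals, the comonotone one maximizes the expectation of a continuous supermodular function \citep{tchen}.
\item Maximizing a supermodular function on a product of lattices over one factor preserves supermodularity \citep{topkis}.
\end{itemize}
Apply the kernels to the coordinates of $\zeta$, conditionally independently. Jensen's inequality and the third fact then give $\E_\PP g(\zeta_i)\le\E g(X_i(U))$ for every $\PP\in\cP$ and every convex supermodular function $g$ of finitely many demands.

The function $(\zeta[a,t]-s_a)^+$ is a convex function of a sum, so it is convex and supermodular. The function $\max_{t-T<a\le t}(s_a-\zeta[a,t])^+$ is convex. It is the maximum of $s_a-\sum_{\tau\le t}\mathbf 1\{\tau\ge a\}\zeta_\tau$ over the visits $a\in(t-T,t]$ and an extra index $a=t+1$ with level zero. This expression has increasing differences in $(a,\zeta_\tau)$ and is linear in $\zeta$, so the maximum is supermodular. For $t\ge T$, these two functions bound $I_t^-$ and $I_t^+$ by \eqref{inv}. Hence $J\le\widehat C/T$.

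For the second claim, take a plan with nonnegative levels. Using one $U$ for all retailers and periods gives a law in $\cP$, under which $I_{it}=Y_{it}(U)$ for $t\ge T$. Therefore
\begin{equation}\label{true}
T\,J\ge\sum_{t\in[T]}r(S_t)+\sum_{i\in[N]}\sum_{t\in[T]}\E\bigl[h_iY_{it}(U)^++b_iY_{it}(U)^-\bigr].
\end{equation}
Fix a retailer. At a visit $a$, the inventory after delivery is $y_a(U)=\max_{\tau\le a}(s_\tau-X[\tau,a-1](U))$, which is nonincreasing in $U$. Keep the visits and use the new levels $s'_a=y_a(1/2)$. Then
\begin{align*}
s'_a-X[a,t](U)&\le y_a(U)-X[a,t](U)\le Y_t(U)&&\text{for }U\le1/2\text{ and every visit }a\le t,\\
s'_a-X[a,t](U)&\ge y_a(U)-X[a,t](U)=Y_t(U)&&\text{for }U\ge1/2\text{ and }a=a(t).
\end{align*}
The holding terms of any surrogate cost are nonnegative and nonincreasing in $U$, so their expectation is at most twice their integral over $U\le1/2$. Likewise, the expectation of the backorder terms is at most twice their integral over $U\ge1/2$. By \eqref{true}, the new plan has $\widehat C\le2TJ$.\hfill\qedsymbol

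\subsection{Proof of Theorem \ref{alg}.}
We use two published results.
\begin{itemize}
\item[(a)] \citet{post}: Let $x\ge0$ be rational arc weights whose in-weight is at least their out-weight at every node other than $0$. In polynomial time one can find trees directed away from $0$, with weights summing to one, that use each arc with total weight at most its $x$-value. They contain each node $i$ with total weight at least the smaller of one and the maximum flow from $0$ to $i$.
\item[(b)] \citet[Theorem 3.2, Section 3.2 and Section 4]{bosman}: Let each retailer in a metric have a family of intervals in $[T]$. Suppose we are given weighted trees containing $0$ for each period, such that for each interval $W$ of $i$, the trees of the periods in $W$ that contain $i$ have total weight at least one. In expected polynomial time one can find one tree containing $0$ per period, such that every retailer is reached in each of its intervals. The expected total length is $O(\log\log T)$ times the weighted length of the given trees.
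\end{itemize}

\emph{Relaxation.} Given a plan with nonnegative levels, set $f_{iL}=1$ and $w_{iL}=s_{ia_L}$ on its replenishment intervals, and zero elsewhere. Set $Z=Y^+$, and let $x$ describe its tours. This solution is feasible and has value $\widehat C$. By Proposition~\ref{surrogate}, the value of (LP) is at most $2T\,\CYC_T$.

\emph{Routing cost.} We have $v_{it}\le1$ by \eqref{cover}. By the cut constraints, result (a) gives trees for period $t$ that contain $i$ with weight at least $v_{it}$ and have weighted length at most $\sum_{i,j}c_{ij}x_{ijt}$. After doubling the weights, result (b) applies to the windows. Turning trees into tours at most doubles their length. The tour in period $1$ has length at most $2r([N])\le2T\,\CYC_T$, where we use \eqref{subadd}. The expected routing cost per cycle is thus $O(\log\log T)\,T\,\CYC_T$.

\emph{Inventory cost.} Fix a retailer and consecutive visits $a<a'$. The interval $[a+1,a'-1]$ contains no visit, so it is not a window. By \eqref{cover}, the intervals containing $a'-1$ have total weight one, and those that start after $a$ have weight less than $1/2$. The intervals containing $[a,a'-1]$ thus have weight more than $1/2$. Among them, those with $z_L\ge s_a$ and those with $z_L\le s_a$ each have weight at least $1/4$.

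Let $U\le1/2$ and $a\le t<a+T$. For $z_L\ge s_a$, monotonicity of $X$ in $U$ gives
\[
s_a-X[a,t](U)\le w_L/f_L-X[a_L,t](U).
\]
Take positive parts, multiply by $f_L$ and sum. Constraint \eqref{over} with $\tau=a$ yields $(s_a-X[a,t](U))^+\le4Z_t(U)$. Maximizing over visits $a\in(t-T,t]$ gives $Y_t(U)^+\le4Z_t(U)$.

Let $U\ge1/2$ and $a\le t<a'$. For $z_L\le s_a$, we have $X[a,t](U)-s_a\le X[a_L,t](U)-w_L/f_L$. In the same way,
\[
\bigl(X[a,t](U)-s_a\bigr)^+\le4\sum_{L\ni t}\bigl(f_LX[a_L,t](U)-w_L\bigr)^+ .
\]
As in the proof of Proposition~\ref{surrogate}, passing from half of the range of $U$ to the whole range costs a factor two. The inventory part of $\widehat C$ is therefore at most eight times that of (LP). Since $J\le\widehat C/T$, the theorem follows.\hfill\qedsymbol

\subsection{Proof of Theorem \ref{lower}.}
Let $h=1$, $b=\beta$ and $r(\{1\})=K$. Demand has support $[0,u]$ with $u=1+\beta$, mean $1$ and MAD at most $2$. Every law with this support and mean is admissible, since $\E|\zeta-1|=2\E(1-\zeta)^+\le2$.

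\emph{Fixed schedules.} Split the horizon into runs, starting a new run at each visit. Independently for each run, let demand equal $u$ throughout the run with probability $1/u$, and zero otherwise. This law is in $\cP$. The inventory $y$ after delivery at the start of a run is independent of the demand in that run. Given $y$, the expected inventory cost in the $\ell$th period of the run is at least
\[
\frac\beta u\,y+\frac1u\,\beta(\ell u-y)=\beta\ell .
\]
A run of length $R$ that starts with a visit thus costs at least $K+\beta R^2/2\ge R\sqrt{2K\beta}$. Only the first run can lack a visit, so $J\ge\sqrt{2K\beta}$.

\emph{An adaptive policy.} Visit whenever the inventory is at most $-\theta/\beta$, and raise it to $\theta>0$. After delivery, the inventory lies in $(-\theta/\beta,\theta]$, so the inventory cost of period $t$ is at most $\theta+\beta\zeta_t$. Demand between two visits is at least $\theta(1+\beta)/\beta$. The number of visits in $n$ periods is therefore at most $1+\beta\zeta[1,n]/(\theta(1+\beta))$. With $\theta=\sqrt{K\beta/(1+\beta)}$, we obtain
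\[
\OPT\le\beta+2\sqrt{K\beta/(1+\beta)} .
\]
The ratio of the two bounds tends to $\sqrt{(1+\beta)/2}$ as $K\to\infty$. The upper bound on the price is Theorem~\ref{main}(iii).\hfill\qedsymbol

\subsection{Proof of Proposition \ref{known}.}
Let $u$ be a positive even integer, $h=b=1$ and $r(\{1\})=u$. Demands are independent, equal to $u$ with probability $1/u$ and zero otherwise. Restoring the inventory to zero after each positive demand costs at most $2$ per period in expectation.

Under a fixed schedule, the $\ell$th period of a run has expected inventory cost at least $\min_y\E|y-\zeta[1,\ell]|$. By independence, this is nondecreasing in $\ell$. It equals $\ell$ for $\ell\le u/2$, because zero is then a median. A run of length $R\le u/2$ that starts with a visit has average cost at least $u/R+R/2\ge\sqrt{2u}$. A longer run has average cost at least $u/4$. Both bounds tend to infinity with $u$.\hfill\qedsymbol

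\subsection{Proof of Proposition \ref{consistent}.}
Let $N=D^2$. Join the warehouse to a hub by an edge of length $D$, and the hub to each retailer by an edge of length one. Let $T=\binom ND$, with one period for each set of $D$ retailers. In that period these retailers demand one unit each, and the others demand nothing. Let $h_i=b_i=4(D+N)$. Delivering each unit in the period of its demand shows that $\CYC_T\le4D$.

In a consistent plan, the tour of a cluster of size $g$ costs at least $2(D+g)$. If a retailer has demand in period $t$ and is not visited, then $|I_{t-1}|+|I_t|\ge1$. Charge half of its inventory cost in these two periods to this demand. The charge is at least $2(D+N)\ge2(D+g)$, and the charges sum to at most the total inventory cost. So a cluster accounts for at least $2(D+g)$ in every period in which it has demand.

The fraction of periods in which the cluster has no demand is
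\[
\binom{N-g}{D}\Big/\binom ND\le\Bigl(1-\frac1D\Bigr)^g\le\frac{D}{D+g}.
\]
Its average cost is therefore at least $2g$. Summing over clusters gives at least $2N=(\sqrt N/2)\cdot4D$.\hfill\qedsymbol

\end{document}
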